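# A short proof of the error bound for thresholded least squares in high dimensional regression models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dendramis, Giraitis and Kapetanios estimate a large regression by inserting a hard thresholded sample covariance matrix into the least squares formula. Their main theorem gives a convergence rate and an exponential probability bound, and rests on a separate theory of covariance estimation for dependent data. This note proves both conclusions from Davydov's covariance inequality alone. The required exponential inequality comes from capping a product of block variables at one, and the regression bound comes from a single residual calculation. The argument also improves the rate from $n^{3/2}\lambda$ to the sharp $n^{1/2}\lambda$, where $n$ is the row sparsity and $\lambda$ the threshold. Conditions on dependence and dimension that the original statement omits are made explicit, and examples show that they cannot be dropped.

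**Keywords:** high dimensional regression, thresholding, sparse covariance matrix, strong mixing, exponential inequality.

## 1 Introduction

This note concerns linear regression when the number of regressors $p$ may far exceed the sample size $T$. The sample covariance matrix is then singular, but thresholding restores invertibility if the population matrix is sparse and well conditioned. Theorem 1 of Dendramis, Giraitis and Kapetanios (2021a), henceforth DGK, bounds the error of the resulting least squares estimator. Our aim is a short proof of that theorem which includes all of its probabilistic content.

Two lines of earlier work are relevant. The first is covariance thresholding, due to Bickel and Levina (2008) and used in regression by Jeng and Daye (2011), Yang et al. (2014) and Li and Shao (2015). For mixing data see Dendramis et al. (2021b) and, recently, Zhang and Gao (2026). DGK import bounds for the thresholded matrix and its inverse from a 2018 version of Dendramis et al. (2021b), and combine them through a decomposition into five events. Most of the work therefore lies outside their paper.

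The second line supplies exponential inequalities for mixing sequences. The Fuk–Nagaev inequality of Rio (2000, Theorem 6.2) uses coupling, and gives Gaussian tails on a shorter range than is needed here. Merlevède et al. (2011) reach the full range by a Cantor-type construction, dyadic induction, adaptive truncation and coupling. Their theorem is more general than Lemma 2 below, and what we contribute is a short proof of the case that the regression problem needs.

The main idea is to bound the expectation of an exponential after capping it at one. Each block of observations then interacts with the past only through a factor in $[0,1]$, so dependence costs one covariance per block. The cap is modelled on the fact that a capped supermartingale is a supermartingale, and telescoping a test function along a mixing sequence is familiar from Rio (1995).

The other devices are known. Alternating blocks go back to Bernstein, truncation of semiexponential variables is standard (see Borovkov (2000)), and so is splitting a fourth moment at its largest gap (see Doukhan and Louhichi (1999)). The deterministic treatment of thresholding follows Wainwright (2019, Section 6.5). The residual of the thresholded normal equations is also used by Yang et al. (2014).

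The proof has three advantages. First, it quotes no concentration, coupling or covariance estimation theorem. Second, it works on one event and never compares two inverse matrices. Third, it gives a better rate and needs no martingale difference conditions.

Section 2 defines the estimator and Section 3 states the theorem. Section 4 examines the assumptions and Section 5 concludes. The proof is in the Appendix.

## 2 Estimation by regularization

The model is

$$
y_t=x_t'\beta+u_t,\qquad t=1,\dots,T, \tag{1}
$$

where only the first $k$ entries of $\beta\in\mathbb R^p$ are nonzero. Put $z_t=(y_t,x_t')'$, with coordinates numbered $0,\dots,p$, and $p_z=p+1$. The mean of $z_t$ and its covariance matrix $\Sigma_z=(\sigma_{ij})$ do not depend on $t$. The sample covariance matrix and its thresholded version are

$$
\hat\Sigma_z=(\hat\sigma_{ij})=\frac1T\sum_{t=1}^T(z_t-\bar z)(z_t-\bar z)',\qquad
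T_\lambda(\hat\Sigma_z)=\big(\hat\sigma_{ij}1\{|\hat\sigma_{ij}|>\lambda\}\big).
$$

As in DGK's Theorem 1, the threshold is $\lambda=\kappa\sqrt{\log p_z/T}$. With subscripts $x$ and $xy$ marking the corresponding blocks, the estimator is

$$
\hat\beta_\lambda=T_\lambda(\hat\Sigma_x)^{-1}T_\lambda(\hat\Sigma_{xy}). \tag{2}
$$

Its error is counted as infinite if the inverse does not exist. We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|X\|_4=(EX^4)^{1/4}$.

Let $n$ bound the number of nonzero entries in each row of $\Sigma_z$. DGK's theorem asserts that, for large $\kappa$ and $n^{3/2}\lambda\to0$,

$$
\|\hat\beta_\lambda-\beta\|=O_p(n^{3/2}\lambda), \tag{3}
$$

$$
\Pr\big(\|\hat\beta_\lambda-\beta\|>n^{3/2}\lambda\big)\le p_z^2D_1e^{-D_2T\lambda^2}+p_zD_3e^{-D_4T\lambda}. \tag{4}
$$

Here $D_1,\dots,D_4$ are understood as positive constants that do not depend on $T$, $p$ or $\kappa$.

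We call the model *fixed* if $y_t$, the nonzero coefficients and the list $x_{1t},x_{2t},\dots$ do not depend on $T$, so that only the number $p$ of regressors in use changes. We also allow triangular arrays, provided the constants below are uniform.

## 3 Theoretical properties

For two $\sigma$-fields, let $\alpha(\mathcal F,\mathcal G)$ be the supremum of $|\Pr(F\cap G)-\Pr(F)\Pr(G)|$ over $F\in\mathcal F$ and $G\in\mathcal G$. For $m\ge0$ put

$$
\alpha_m=\sup_t\alpha\big(\sigma(z_j:j\le t),\ \sigma(z_j:j\ge t+m)\big).
$$

**Assumption A.** *$\Sigma_{xy}=\Sigma_x\beta$. Each row of $\Sigma_z$ has at most $n$ nonzero entries, $\sigma_{ii}\le K$, and the eigenvalues of $\Sigma_x$ are at least $\varepsilon\in(0,1]$.*

**Assumption B.** *There are $C_0,c_0>0$ and $s\in(0,2]$ such that $\Pr(|z_{it}|\ge\zeta)\le C_0\exp(-c_0\zeta^s)$ for all $i$, $t$ and $\zeta>0$.*

**Assumption C.** *For some $r>0$, $\alpha_m\le C_0\exp(-c_0m^r)$ for all $m\ge1$. For independent observations we may take $r=\infty$ and $1/r=0$.*

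**Assumption D.** *$n\lambda\to0$ and $(\log p_z)^{2/r+4/s-1}=o(T)$.*

The identity in Assumption A follows from DGK's Assumptions 1 and 3. The rest of it is their sparsity class and the lower eigenvalue bound of their Lemma 1. Assumption B follows from their Assumption 2, with $s=\min(s_z,2)$. Nothing else in their Assumptions 1–5 is needed.

DGK invoke $\alpha$-mixing in their Section 2 and in their proof. They state neither a mixing rate nor a limit on $p$ that depends on the tails, and Section 4 shows that their theorem is false without conditions of both kinds. Assumptions C and D supply them. They cover geometric and stretched exponential mixing, and every $p$ that grows polynomially in $T$. For independent sub-Gaussian data, Assumption D already follows from DGK's condition $n^{3/2}\lambda\to0$.

Set

$$
\rho=\sqrt{n\min(n,k+1)},\qquad B=4\varepsilon^{-1}\sqrt{1+K/\varepsilon}.
$$

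**Theorem 1.** *Let Assumptions A–D hold in model (1). There are $D_1,D_2>0$, depending only on $K,\varepsilon,C_0,c_0,r,s$, such that for every fixed $\kappa>\sqrt{2/D_2}$,*

$$
\|\hat\beta_\lambda-\beta\|=O_p(\rho\lambda), \tag{5}
$$

*and for all large $T$,*

$$
\Pr\big(\|\hat\beta_\lambda-\beta\|>B\rho\lambda\big)\le p_z^2D_1e^{-D_2T\lambda^2}. \tag{6}
$$

*If the model is fixed, or if $n\ge B^2$, then for all large $T$ also*

$$
\Pr\big(\|\hat\beta_\lambda-\beta\|>n^{3/2}\lambda\big)\le p_z^2D_1e^{-D_2T\lambda^2}. \tag{7}
$$

Since $\rho\le n$, (5) implies (3). The rate is $n^{1/2}\lambda$ for bounded $k$, which is DGK's case, and at most $n\lambda$ for any $k$. Inequality (7) is (4) with the second term removed. In the one case that (7) leaves out, a triangular array with small $n$, (4) can fail unless a constant is inserted as in (6).

## 4 The role of the assumptions

The following examples are not used in the proof. Each satisfies DGK's Assumptions 1–5, our Assumption A and $n^{3/2}\lambda\to0$. In each, $p\to\infty$ and $\kappa$ is any sufficiently large constant.

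### 4.1 Dependence

Let $p=T$ and $y_t=x_{1t}+V\xi_t$. The $x_{it}$ and $V$ are standard normal, the $\xi_t$ are random signs, and all are independent. Thus $n=2$.

Given $V$ and $(y_t)$, the $\hat\sigma_{j0}$ with $j\ge2$ are independent $N(0,\hat\sigma_{00}/T)$, and $\hat\sigma_{00}\to1+V^2$ almost surely. On $\{|V|>\kappa\}$, each eventually survives thresholding with conditional probability at least $\Pr(|N(0,1)|>\sqrt{\log p_z})\ge p^{-2/3}$. So more than $p^{1/4}$ of them survive, with conditional probability tending to one. By (11) below, applied to $x_t$ alone, $T_\lambda(\hat\Sigma_x)$ is diagonal with diagonal entries in $[1/2,2]$, with probability tending to one. The error therefore exceeds $p^{1/8}\lambda/2$ with probability bounded away from zero, and (3) fails.

Mixing without a rate does not suffice for (4). Redraw $V$ at the points of an independent stationary renewal process whose gaps satisfy $\Pr(\tau>m)=(m+1)^{-2}$. The data are then a function of a stationary aperiodic Harris recurrent chain, and so are $\alpha$-mixing (Bradley (2005, Section 3)). With probability of order $1/T$ no redraw occurs in the sample, and the preceding argument applies. The right side of (4) is $o(1/T)$ for large $\kappa$.

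### 4.2 Dimension

Let $s<2$ and $y_t=x_{1t}+u_t$, with all $x_{it}$ and $u_t$ independent. Take $x_{2t}$ and $u_t$ symmetric with $\Pr(|\cdot|>\zeta)=e^{-\zeta^s}$, and let the other regressors be random signs. Suppose that $\log p=o(T)$ but $(\log p)^{4/s-1}/T\to\infty$.

Fix $a>2$ and put $H=(aT\lambda)^{1/2}$. Since $H^s=o(\log p)$, the event $\{x_{21},u_1\in[H,2H]\}$ has probability $p^{-o(1)}$. Conditionally on it, $\hat\sigma_{20}\ge(a-1)\lambda$ and $\hat\sigma_{22}\le2\sigma_{22}$ with probability tending to one. Moreover $T_\lambda(\hat\Sigma_x)$ is diagonal with probability tending to one. Indeed, for a sign regressor $j\ne i$, Hoeffding's inequality gives

$$
\Pr\big(|\hat\sigma_{ij}|>\lambda\mid (x_{it})_t\big)\le2\exp\big(-T\lambda^2/(2\hat\sigma_{ii})\big).
$$

The error is then at least $(a-1)\lambda/(2\sigma_{22})$. It thus exceeds any given multiple of $\lambda$ with probability at least $p^{-o(1)}$, contrary to (4). For independent data, the exponent in Assumption D therefore cannot be lowered. We make no such claim for finite $r$.

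### 4.3 The rate and the constant

Take independent Gaussian observations with $y_t=4x_{1t}+u_t$, where $u_t$ is standard normal and independent of $x_t$. Let $\sigma_{11}=1$, $\sigma_{jj}=1/4$ for $j\ge2$, and $\sigma_{1j}=\lambda/2$ for $2\le j\le n-1$, where $3\le n\le p$. All other covariances between regressors vanish.

By (12) below, with probability tending to one every sample covariance is within $\lambda/4$ of its population value. Then $T_\lambda(\hat\Sigma_x)$ is diagonal, and $\hat\beta_{\lambda,j}\ge7\lambda/(1+\lambda)\ge6\lambda$ for $2\le j\le n-1$ and large $T$. Hence $\|\hat\beta_\lambda-\beta\|\ge6\sqrt{n-2}\,\lambda$, so the rate $n^{1/2}\lambda$ is sharp for this estimator over arrays. For $n=3$ the error exceeds $n^{3/2}\lambda$, which explains the proviso in (7).

## 5 Conclusion

DGK's theorem follows from a Markov inequality for mixing products and the Cauchy–Schwarz inequality for a sparse matrix. Once the conditions on dependence and dimension are stated, these two steps give both of its conclusions, and for bounded $k$ they improve the rate by a factor of $n$.

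## 6 Appendix

The only result we quote is Davydov's (1968) covariance inequality, in the form of Hall and Heyde (1980, Corollary A.2). If $X$ is $\mathcal F$-measurable and $Y$ is $\mathcal G$-measurable, with finite fourth moments, then

$$
|\mathrm{Cov}(X,Y)|\le8\,\alpha(\mathcal F,\mathcal G)^{1/2}\|X\|_4\|Y\|_4. \tag{8}
$$

The positive constants $C$ and $c$ may change from line to line, and depend only on the constants in the hypotheses.

### 6.1 Auxiliary Lemmas

**Lemma 1.** *Let $R_1,\dots,R_q\ge0$ satisfy $ER_j\le1$, $\|R_j\|_4\le b$ and $\alpha(\sigma(R_1,\dots,R_{j-1}),\sigma(R_j))\le\alpha$ for all $j$. Then, for $h>0$,*

$$
\Pr(R_1\cdots R_q\ge h)\le h^{-1}+8qb\sqrt\alpha.
$$

**Proof.** Put $P_0=1/h$, $P_j=P_{j-1}R_j$ and $Q_j=P_j1\{P_j<1\}\in[0,1]$. Then

$$
\min(P_j,1)\le\min(P_{j-1},1)+Q_{j-1}(R_j-1),
$$

because the right side equals $P_j$ if $P_{j-1}<1$, and equals $1$ otherwise. Since $ER_j\le1$, the last term has expectation at most $\mathrm{Cov}(Q_{j-1},R_j)\le8b\sqrt\alpha$, by (8). Sum over $j$ and use $\Pr(P_q\ge1)\le E\min(P_q,1)$. ∎

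**Lemma 2.** *Let Assumption C hold. Let $w_t$ be a function of $z_t$ with $Ew_t=0$ and $E\exp(d|w_t|^\gamma)\le D$, where $d>0$ and $0<\gamma\le1$. Put $1/\nu=1/r+1/\gamma$. If $\eta>0$ and $(T\eta^2)^{2/\nu-1}\le T$, then*

$$
\Pr\Big(\Big|\sum_{t=1}^Tw_t\Big|>T\eta\Big)\le Ce^{-cT\eta^2}.
$$

**Proof.** Put $L=T\eta^2$ and $N=(T\eta)^\nu=(TL)^{\nu/2}$. The hypothesis says that $L\le N$. We may assume $L\ge1$, so that $T\le N^{2/\nu}$. Choose

$$
m=\lceil N^{1/r}\rceil,\qquad M=N^{1/\gamma},\qquad\theta=\delta\eta,
$$

where $\delta\in(0,d/8]$ is fixed below. Then

$$
\theta mM^{1-\gamma}\le2\delta\eta N^{1/\nu-1}=2\delta L/N\le d/4. \tag{9}
$$

*One block.* Let $U$ be the sum of $w_t$ over $\ell\le m$ consecutive indices. Consider $t_1\le t_2\le t_3\le t_4$, with successive gaps $g_1,g_2,g_3$ and largest gap $g$. The $w_t$ are centred and have bounded moments of every order. Applying (8) across the largest gap, and also within each pair if that gap is the middle one, gives

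$$
|Ew_{t_1}w_{t_2}w_{t_3}w_{t_4}|\le C\sqrt{\alpha_g}+C\sqrt{\alpha_{g_1}\alpha_{g_3}}.
$$

Summing over the indices,

$$
EU^4\le C\ell\sum_{g\ge0}(g+1)^2\sqrt{\alpha_g}+C\ell^2\Big(\sum_{g\ge0}\sqrt{\alpha_g}\Big)^2\le C\ell^2. \tag{10}
$$

Let $J$ be the indicator that $|w_t|\le M$ throughout the block. By (9), $4\theta|U|J$ is at most the block average of $d|w_t|^\gamma$. Convexity of the exponential gives $Ee^{4\theta|U|J}\le D$. Also

$$
Je^{\theta U}\le1+\theta U+\theta^2U^2e^{\theta|U|J},
$$

by Taylor's formula if $J=1$, and because $1+x+x^2>0$ if $J=0$. Taking expectations, Cauchy–Schwarz and (10) give $E(Je^{\theta U})\le1+C_1\theta^2\ell$, with $C_1>0$ independent of $\delta$. Therefore

$$
R=J\exp(\theta U-C_1\theta^2\ell)\quad\text{satisfies}\quad ER\le1,\quad ER^4\le D.
$$

Fix $\delta=\min\{d/8,\,1/(4C_1)\}$.

*All blocks.* Cut $1,\dots,T$ into consecutive blocks of length $m$, the last possibly shorter. Suppose that $\sum_tw_t>T\eta$ and $\max_t|w_t|\le M$. Then either the odd or the even blocks have total above $T\eta/2$, and the product of their variables $R$ is at least

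$$
\exp(\theta T\eta/2-C_1\theta^2T)\ge e^{\delta L/4}.
$$

Blocks of equal parity are more than $m$ apart. Apply Lemma 1 to each family, and use $\Pr(|w_t|>M)\le De^{-dN}$, to get

$$
\Pr\Big(\sum_tw_t>T\eta\Big)\le2e^{-\delta L/4}+8TD^{1/4}\sqrt{\alpha_m}+TDe^{-dN}.
$$

Since $\alpha_m\le C_0e^{-c_0N}$ and $T\le N^{2/\nu}$, the last two terms are at most $Ce^{-cN}\le Ce^{-cL}$. The same argument applies to $-w_t$. ∎

### 6.2 Proof of Theorem 1

#### 6.2.1 Parameter consistency

Put $\Delta=\max_{i,j}|\hat\sigma_{ij}-\sigma_{ij}|$ and $\tilde z_t=z_t-Ez_t$. Then

$$
\hat\sigma_{ij}-\sigma_{ij}=\frac1T\sum_t(\tilde z_{it}\tilde z_{jt}-\sigma_{ij})-\Big(\frac1T\sum_t\tilde z_{it}\Big)\Big(\frac1T\sum_t\tilde z_{jt}\Big).
$$

By Assumption B and $|ab|^{s/2}\le|a|^s+|b|^s$, all these summands satisfy the conditions of Lemma 2, with $\gamma=s/2$ and common $d,D$. There are at most $2p_z^2$ averages. So, for $\eta\le1$ in the range of that lemma,

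$$
\Pr(\Delta>2\eta)\le Cp_z^2e^{-cT\eta^2}. \tag{11}
$$

For large $T$, Assumption D gives $4n\lambda\le\varepsilon$ and permits $\eta=\lambda/(2B)$. Hence

$$
\Pr(\Delta>\lambda/B)\le p_z^2D_1e^{-D_2T\lambda^2}. \tag{12}
$$

Work on the event $\{\Delta\le\lambda/B\}$, and let $G=T_\lambda(\hat\Sigma_z)-\Sigma_z$. Thresholding moves an entry by at most $\lambda$, so $|G_{ij}|\le\lambda+\Delta\le2\lambda$. If $\sigma_{ij}=0$, then $|\hat\sigma_{ij}|\le\lambda$ and $G_{ij}=0$. Thus every row and column of $G$ has at most $n$ nonzero entries.

For a vector $v$ with $|v|_0\ge1$ nonzero entries, put $e(v)=\max_{i,\ j:\,v_j\ne0}|G_{ij}|\le2\lambda$. Cauchy–Schwarz in each row gives

$$
\|Gv\|^2\le\min(n,|v|_0)\sum_jv_j^2\sum_iG_{ij}^2\le n\min(n,|v|_0)\,e(v)^2\|v\|^2. \tag{13}
$$

In particular $\|G\|\le2n\lambda\le\varepsilon/2$, so the eigenvalues of $T_\lambda(\hat\Sigma_x)$ are at least $\varepsilon/2$.

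Now take $v=(1,-\beta')'$. Since $\Sigma_{xy}=\Sigma_x\beta$, the last $p$ entries of $Gv$ form the vector

$$
T_\lambda(\hat\Sigma_{xy})-T_\lambda(\hat\Sigma_x)\beta=T_\lambda(\hat\Sigma_x)(\hat\beta_\lambda-\beta).
$$

Also $0\le v'\Sigma_zv=\sigma_{00}-\beta'\Sigma_x\beta\le K-\varepsilon\|\beta\|^2$, so $\|v\|^2\le1+K/\varepsilon$. By (13),

$$
\|\hat\beta_\lambda-\beta\|\le\frac2\varepsilon\|Gv\|\le\frac B2\,\rho\,e(v)\le B\rho\lambda. \tag{14}
$$

Together with (12), this proves (6).

It suffices to check (5) along subsequences on which $p$ diverges or is bounded. In the first case, the right side of (6) is $D_1p_z^{2-D_2\kappa^2}\to0$. In the second, (11) gives $\Delta=O_p(T^{-1/2})$, so $\|G\|\le p_z(\lambda+\Delta)=O_p(\lambda)$. The first inequality of (14), which needs only $\|G\|\le\varepsilon/2$, then gives (5).

#### 6.2.2 Probability bound

If $n\ge B^2$, then $B\rho\le n^{3/2}$, and (7) follows from (6).

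It remains to treat a fixed model along those $T$ for which $n<B^2$. The matrices $\Sigma_z$ are nested, so over all these $T$ their columns $0,\dots,k$ contain only finitely many nonzero entries. For large $T$ each of these entries exceeds $2\lambda$ in absolute value, and its estimate survives thresholding on $\{\Delta\le\lambda/B\}$. On that event $e(v)\le\Delta\le\lambda/B$, and (14) gives

$$
\|\hat\beta_\lambda-\beta\|\le\rho\lambda/2\le n^{3/2}\lambda.
$$

Now (12) proves (7). ∎

## References

P. J. Bickel and E. Levina. Covariance regularization by thresholding. *Annals of Statistics*, 36:2577–2604, 2008.

A. A. Borovkov. Estimates for the distribution of sums and maxima of sums of random variables without the Cramér condition. *Siberian Mathematical Journal*, 41, 2000.

R. C. Bradley. Basic properties of strong mixing conditions. A survey and some open questions. *Probability Surveys*, 2:107–144, 2005.

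Yu. A. Davydov. Convergence of distributions generated by stationary stochastic processes. *Theory of Probability and Its Applications*, 13:691–696, 1968.

Y. Dendramis, L. Giraitis, and G. Kapetanios. A regularization approach for estimation and variable selection in high dimensional regression models. Working Paper 06-2021, Department of Economics, Athens University of Economics and Business, 2021a.

Y. Dendramis, L. Giraitis, and G. Kapetanios. Estimation of time-varying covariance matrices for large datasets. *Econometric Theory*, 37:1100–1134, 2021b.

P. Doukhan and S. Louhichi. A new weak dependence condition and applications to moment inequalities. *Stochastic Processes and their Applications*, 84:313–342, 1999.

P. Hall and C. C. Heyde. *Martingale Limit Theory and Its Application*. Academic Press, 1980.

X. J. Jeng and Z. J. Daye. Sparse covariance thresholding for high-dimensional variable selection. *Statistica Sinica*, 21:625–657, 2011.

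Q. Li and J. Shao. Regularizing LASSO: a consistent variable selection method. *Statistica Sinica*, 25:975–992, 2015.

F. Merlevède, M. Peligrad, and E. Rio. A Bernstein type inequality and moderate deviations for weakly dependent sequences. *Probability Theory and Related Fields*, 151:435–474, 2011.

E. Rio. About the Lindeberg method for strongly mixing sequences. *ESAIM: Probability and Statistics*, 1:35–61, 1995.

E. Rio. *Théorie asymptotique des processus aléatoires faiblement dépendants*. Springer, 2000.

M. J. Wainwright. *High-Dimensional Statistics: A Non-Asymptotic Viewpoint*. Cambridge University Press, 2019.

E. Yang, A. C. Lozano, and P. Ravikumar. Elementary estimators for high-dimensional linear regression. *Proceedings of the 31st International Conference on Machine Learning*, 2014.

W. Zhang and Z. Gao. Adaptive long-run variance thresholding for sparse covariance estimation in high-dimensional time series. *arXiv:2605.14491*, 2026.
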